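# Worst-Case Breakdown Points of P-values Are Quantized in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-values reported for a generalized linear model are calibrated by fixed-dimensional theory. We determine how fast the dimension $p$ can grow with the sample size $n$ before this calibration fails. We assume an analytic link, known dispersion, true linear predictors in a fixed compact interval, and maximal leverage $O(n^{-\tau})$ for some $\tau>0$. For every such design, the likelihood equation has a uniformly consistent root with asymptotically standard normal Wald statistics for all contrasts if and only if an explicit deterministic vector tends to zero. In the worst case over designs with leverage $O(p/n)$, either there is no breakdown in this range or it occurs exactly at $p\asymp n^{1-1/(2k)}$ for an integer $k$. When the linear predictors range over a nondegenerate interval, the threshold is $n^{1/2}$ for every nonaffine link and $n^{3/4}$ for every affine link with non-Gaussian responses. Under the global null every $k$ occurs, and breakdown is absent exactly for symmetric models. For logistic and probit regression with signal strength $\gamma$, the worst-case threshold is $n^{1/2}/\gamma$, whatever the number of signals and the Gram matrix of the design.

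## 1. Introduction

A fitted regression model usually comes with a p-value for each coefficient. These numbers rest on a normal approximation derived for a fixed number of covariates, so one would like to know how many covariates it can tolerate. For least squares the answer is classical: Huber [7] showed that all contrasts are asymptotically normal once the largest leverage tends to zero. For designs with comparable leverages this means $p=o(n)$.

Fan, Demirkaya and Lv [4] asked for the corresponding breakdown point in a generalized linear model (GLM). They gave conditions for validity with $p=o(n^{1/2})$, and attributed early breakdown to the nonlinearity of the mean function. For logistic regression under the global null, they argued that the breakdown point is $n^{2/3}$. They left open the case of more general designs, and the dependence on the number of signals, their magnitude, and the correlation of the covariates.

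We study these questions for a general response family and link. The responses $y_1,\dots,y_n$ are independent, with densities proportional to $\exp\{[y\theta_i-b(\theta_i)]/\phi\}$ with respect to a fixed measure, and

$$
Ey_i=b'(\theta_i)=\mu(\eta_i),\qquad \eta=X\beta. \tag{1}
$$

Here $X$ is a deterministic $n\times p$ matrix, $\phi$ is known, and $b''>0$ on the interior $\Theta$ of the natural parameter space. The inverse link $\mu$ is a real analytic map from an open interval $\mathcal I$ into $b'(\Theta)$, with $\mu'\ne0$.

Our results assume that the true linear predictors lie in a fixed compact interval $K\subset\mathcal I$ and that the leverages are polynomially small. This allows $p$ to be as large as $n^{1-\tau}$ for any $\tau>0$. No sparsity is assumed.

1. We give a necessary and sufficient condition, design by design, for conventional theory to hold for all contrasts (Theorem 1).
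2. In the worst case over designs with leverage $O(p/n)$, the only possible breakdown points in this range are $n^{1/2},n^{3/4},n^{5/6},\dots$ (Theorem 3). If $K$ has nonempty interior, only the Gaussian linear model escapes. A linear mean function with non-Gaussian responses breaks down at $n^{3/4}$ (Corollary 1).
3. Under the global null, breakdown is absent if and only if both the response distribution and the link are symmetric (Theorems 2 and 3).
4. For logistic and probit regression, the worst-case breakdown point depends on the signals and the Gram matrix only through $\gamma=n^{-1/2}\|X\beta_0\|_2$, and equals $n^{1/2}/\gamma$ (Theorem 4).

Logistic regression is symmetric under the global null. Its p-values therefore remain valid at $p\asymp n^{2/3}$, contrary to Theorems 2 and 3 of [4] as stated there. We return to this in Section 4.2.

The barrier at $n^{1/2}$ is well known; see Portnoy [15], He and Shao [6], and Gauss and Nagler [5]. For $M$-estimators in linear models, Portnoy [14] and Mammen [11] used higher-order expansions to reach $n^{2/3}$ up to logarithms, and the benefit of symmetry was already recognized in that literature. Lin et al. [10] obtained a normal approximation with a first-order bias term for general $Z$-estimators, again up to $n^{2/3}$ and logarithms. Sharp results for $p\asymp n$ are available in logistic regression with Gaussian covariates [17, 18]. In stratified and panel models, it is familiar that reducing the order of the bias permits more strata [3, 16], and our counterexamples use this mechanism of Neyman and Scott [13]. What appears to be new is the criterion for arbitrary designs throughout the polynomial range, together with the classification it yields.

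Three borrowed ideas enter the proofs. Expanding the estimator and then controlling the residual goes back to [7, 14]. Centering an expansion so that only bridgeless diagrams remain is the effective-action device of quantum field theory [8]. Our bound for these diagrams adapts the operator method of Bai and Silverstein [1] and Mingo and Speicher [12], and gains one factor of the leverage for each independent cycle.

Section 2 gives the criterion, and Section 3 derives the breakdown points. Section 4 treats examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Characterizations of p-values for a given design

### 2.1. Maximum likelihood estimation and technical conditions

Let $V$ be the variance of a response as a function of its mean. For $t\in\mathcal I$, put $\sigma(t)=V(\mu(t))^{1/2}$ and $\lambda(t)=\mu'(t)/\sigma(t)$. We standardize the model at $t$ through

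$$
\begin{aligned}
m(u)&=\frac{\mu(t+u/\lambda(t))-\mu(t)}{\sigma(t)}, &\qquad v(x)&=\frac{V(\mu(t)+\sigma(t)x)}{\sigma(t)^2},\\
w(u)&=\frac{m'(u)}{v(m(u))}, & g(u)&=m(u)w(u).
\end{aligned} \tag{2}
$$

Write $m_r,v_r,w_r,g_r$ for the Taylor coefficients at zero. They are analytic in $t$, with $m_0=g_0=0$ and $m_1=g_1=v_0=w_0=1$. The standardized response has mean zero and cumulants

$$
\kappa_r=(v\,\partial_x)^{r-2}v\,\big|_{x=0},\qquad r\ge2. \tag{3}
$$

Let $\beta_0$ be the true parameter, and set

$$
\eta_0=X\beta_0,\qquad \Lambda=\operatorname{diag}\{\lambda(\eta_{0,i})\},\qquad \varepsilon_i=\frac{y_i-\mu(\eta_{0,i})}{\sigma(\eta_{0,i})}.
$$

Let $H$ be the orthogonal projection onto the column space $\mathcal V$ of $\Lambda X$, and let $h=\max_iH_{ii}$. In the coordinates $u=\Lambda X(\beta-\beta_0)\in\mathcal V$, the gradient of the log-likelihood is

$$
S(u)=H[\varepsilon\circ w(u)-g(u)]. \tag{4}
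$$

Here $\circ$ is the entrywise product, and functions act entrywise, with $t=\eta_{0,i}$ in entry $i$.

**Condition 1.** The matrix $X$ has rank $p$, all entries of $\eta_0$ lie in a fixed compact interval $K\subset\mathcal I$, and $h=O(n^{-\tau})$ for some $\tau>0$.

The interval $K$ may be a single point, and $K=\{0\}$ is the global null. Since $|\lambda|$ is bounded above and away from zero on $K$, the quantity $h$ has the same order as the largest ordinary leverage of $X$. We call a sequence of designs *balanced* if $h=O(p/n)$.

A *consistent root* is a sequence $\widehat\beta$ that solves the score equation with probability tending to one and satisfies $\|X(\widehat\beta-\beta_0)\|_\infty=o_P(1)$. The proof of Theorem 1 shows that, with probability tending to one, any two consistent roots agree and are strict local maxima. If the log-likelihood is concave, as it is for canonical links, a consistent root is therefore the maximum likelihood estimator (MLE).

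Let $A=X^T\Lambda^2X$, and let $\widehat A$ be the same matrix evaluated at $\widehat\beta$. For a nonzero contrast $c\in\mathbb R^p$, define

$$
W(c)=\frac{c^T(\widehat\beta-\beta_0)}{(c^T\widehat A^{-1}c)^{1/2}},\qquad
a=\frac{\Lambda XA^{-1}c}{(c^TA^{-1}c)^{1/2}}.
$$

As $c$ varies, $a$ ranges over all unit vectors of $\mathcal V$. We say that the conventional p-values are *valid* if a consistent root exists and $W(c)$ converges in distribution to $N(0,1)$ for every deterministic sequence of contrasts.

### 2.2. A criterion for validity

The score equation can be written as

$$
u=H\{\varepsilon\circ w(u)-g(u)+u\}.
$$

We expand it in powers of the noise, removing the mean at every step. Define $F^{(j)}$ and $u^{(j)}$ recursively by the formal identities

$$
\sum_{j\ge1}x^jF^{(j)}=x\,\varepsilon\circ w(U_x)-g(U_x)+U_x,\qquad
U_x=\sum_{j\ge1}x^ju^{(j)},\qquad
u^{(j)}=H(F^{(j)}-EF^{(j)}). \tag{5}
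$$

Thus $F^{(1)}=\varepsilon$, and $F^{(j)}$ involves only $\varepsilon,u^{(1)},\dots,u^{(j-1)}$.

Suppose each $\varepsilon_i$ in (5) is replaced by the average of $N$ independent copies. Section A.2 shows that $EF^{(j)}$ becomes a linear combination of the powers $N^{-\ell}$ with $j/2\le\ell\le j-1$. Let $f_\ell$ be the coefficient of $N^{-\ell}$ in $\sum_jEF^{(j)}$. The *drift* is

$$
d=d_1+\dots+d_L,\qquad d_\ell=Hf_\ell, \tag{6}
$$

where $L$ is any fixed integer with $nh^{2L}\to0$. We will prove that

$$
\|d_\ell\|_2\le C_\ell\, n^{1/2}h^\ell, \tag{7}
$$

so the choice of $L$ changes $d$ only by $o(1)$. Since $g_2=m_2+w_1$, the first term is

$$
(f_1)_i=(w_1-g_2)H_{ii}=-m_2H_{ii},\qquad m_2=\frac{\sigma\mu''}{2(\mu')^2}(\eta_{0,i}). \tag{8}
$$

This is the bias formula of Cordeiro and McCullagh [2].

**Theorem 1 (Criterion).** *Assume Condition 1.*

*(i) If $h\|d\|_2^2\to0$, a consistent root exists.*

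*(ii) Whenever a consistent root exists, every deterministic sequence of contrasts satisfies*

$$
W(c)=a^T\varepsilon+a^Td+o_P(1+\|d\|_2),\qquad a^T\varepsilon\xrightarrow{\mathscr D}N(0,1).
$$

*If $\|d\|_2=O(1)$, the likelihood ratio and score statistics for $c^T\beta=c^T\beta_0$, computed at consistent roots, both equal $W(c)^2+o_P(1)$.*

*(iii) The conventional p-values are valid if and only if $\|d\|_2\to0$.*

So the only obstruction in this range is a deterministic displacement. For a random design, the theorem applies conditionally on $X$.

## 3. Breakdown points of GLM p-values

### 3.1. The order of a model

Suppose all true linear predictors equal $t$. Then $d_\ell$ depends only on $t$ and $H$, and it is defined for an orthogonal projection of any size. Define the *order* of the model at $t$ by

$$
k(t)=\min\{\ell\ge1:\ d_\ell\ne0\text{ for some orthogonal projection }H\},
$$

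with $\min\emptyset=\infty$. Call the model *symmetric at $t$* if the response with mean $\mu(t)$ is symmetrically distributed about that mean and $x\mapsto\mu(t+x)-\mu(t)$ is odd near zero.

**Theorem 2 (Order and symmetry).** *Let $t\in\mathcal I$.*

*(i) $k(t)=1$ if and only if $\mu''(t)\ne0$.*

*(ii) If $\mu''(t)=0$ and the response is skewed, meaning $V'(\mu(t))\ne0$, then $k(t)=2$.*

*(iii) If the response at $t$ is symmetrically distributed, then $k(t)=\min\{k\ge1:\mu^{(2k)}(t)\ne0\}$.*

*(iv) $k(t)=\infty$ if and only if the model is symmetric at $t$.*

The delicate assertion is the necessity in (iv). With the identity link, group means are exactly unbiased for every response distribution, so one-way layouts reveal nothing. We detect asymmetry through a term that is cubic in the first nonzero odd cumulant.

### 3.2. Main results

**Theorem 3 (Quantization).** *Let $K\subset\mathcal I$ be a compact interval, possibly a point, and put $k=\min_{t\in K}k(t)$.*

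*(i) Under Condition 1, the conventional p-values are valid if $k=\infty$, or if $k<\infty$ and $nh^{2k}\to0$. For balanced designs, the latter condition is $p=o(n^{1-1/(2k)})$.*

*(ii) Let $k<\infty$, let $p=O(n^{1-\tau})$ for some $\tau>0$, and suppose $\liminf p/n^{1-1/(2k)}>0$. Then there are balanced designs with $X^TX=nI_p$, and parameters with $\beta_{0,1}=0$ and at most one nonzero entry, such that Condition 1 holds, a consistent root exists, and*

$$
W(e_1)=Z_n+\Delta_n\{1+o_P(1)\},\qquad Z_n\xrightarrow{\mathscr D}N(0,1), \tag{9}
$$

*with deterministic $\Delta_n\asymp n^{1/2}(p/n)^k$.*

In (ii), the two-sided p-value of a null coefficient is anticonservative at the threshold. It tends to zero in probability when $p/n^{1-1/(2k)}\to\infty$. At the threshold, the likelihood ratio and score tests fail in the same way, by Theorem 1(ii).

**Corollary 1 (Trichotomy).** *If $K$ has nonempty interior, exactly one of the following holds.*

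- *The link is not affine. Then $k=1$, and the breakdown point is $n^{1/2}$.*
- *The link is affine and the responses are not Gaussian. Then $k=2$, and the breakdown point is $n^{3/4}$.*
- *The model is the Gaussian linear model. Then $k=\infty$.*

For logistic regression, Theorem 3 gives no breakdown under the global null, and breakdown at $n^{1/2}$ with signals of fixed strength. Shrinking signals interpolate between the two.

**Theorem 4 (Signal strength).** *Consider logistic or probit regression with $K=[-t_0,t_0]$. Write $\Sigma=n^{-1}X^TX$ and $\gamma=(\beta_0^T\Sigma\beta_0)^{1/2}$.*

*(i) Under Condition 1, the conventional p-values are valid if $n^{1/2}h\gamma\to0$. For balanced designs, this condition is $p\gamma=o(n^{1/2})$.*

*(ii) Let $p=O(n^{1-\tau})$ for some $\tau>0$. Prescribe any positive definite matrices $\Sigma$ and any vectors $\beta_0$ with $\beta_{0,1}=0$, $\gamma\le t_0$ and $\liminf p\gamma/n^{1/2}>0$. Then there are balanced designs with $X^TX=n\Sigma$ such that Condition 1 holds, the MLE is a consistent root, and (9) holds with $\Delta_n\asymp p\gamma/n^{1/2}$.*

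This answers the question in [4] about signals and correlation, in the worst case over balanced designs with bounded linear predictors. The exponent $2/3$ corresponds to $\gamma\asymp n^{-1/6}$.

## 4. Examples

### 4.1. Common models

The table follows from Theorems 2 and 3. "None" means that the p-values are valid for every design satisfying Condition 1.

| Model | True linear predictors | Worst-case breakdown point |
|---|---|---|
| Logistic or probit | Global null | None |
| Complementary log–log | Global null | $n^{3/4}$ |
| Poisson or gamma, log link | Global null | $n^{1/2}$ |
| Logistic or probit | Fixed nonzero intercept only | $n^{1/2}$ |
| Any nonaffine link | Nondegenerate interval | $n^{1/2}$ |
| Bernoulli, Poisson or gamma, identity link | Nondegenerate interval | $n^{3/4}$ |

For the second row, $\mu(t)=1-\exp(-e^t)$ has $\mu''(0)=0$, while a Bernoulli variable with mean $1-e^{-1}$ is skewed. Every order $k$ occurs under the global null: take binary responses with $\mu(t)=\tfrac12+t+t^{2k}$ on a small interval around zero.

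### 4.2. Uniform orthonormal and Gaussian designs

**Corollary 2.** *Suppose $n^{-1/2}X$ is uniform on the Stiefel manifold, or the rows of $X$ are independent centered Gaussian vectors with a common nonsingular covariance. Let $\beta_0=0$.*

*(i) In logistic regression with $p=O(n^{1-\tau})$ for some $\tau>0$, the Wald statistic of each coefficient converges in distribution to $N(0,1)$.*

*(ii) In Poisson regression with the log link and $p=o(n^{3/4})$,*

$$
\|d\|_2=\frac{p^{3/2}}{2n}+o_P(1).
$$

Part (i) contradicts Theorems 2 and 3 of [4]. Their proof replaces the marginal normal limits by an exactly Gaussian joint law for $\widehat\beta$, independent of $X$. A contradiction to that stronger hypothesis does not disprove the marginal limits. Their simulations use $n=1000$, where $p=n^{2/3}$ means $p/n=0.1$, and are compatible with the distortion at fixed $p/n$ described in [17, 18].

Part (ii) shows that $n^{2/3}$ is a true threshold for the same designs in an asymmetric model. The contrast that fails there depends on $X$.

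## 5. Discussions

Nonlinearity of the mean function is neither necessary nor sufficient for early breakdown. Additive Poisson regression has a linear mean and breaks down at $n^{3/4}$. Logistic regression under the global null has a nonlinear mean and survives the entire polynomial range. What matters is the first order at which the model can produce a bias.

The thresholds in Theorems 3 and 4 are worst-case statements, and a particular design may do better. Theorem 1 decides this for all contrasts together. When $\|d\|_2\to\infty$, however, it does not identify every individual coefficient whose p-value survives. We have not treated estimated dispersion, unbounded linear predictors, or leverage that decays more slowly than every power of $n$.

## Appendix A. Proofs of main results

Constants may depend on the model, on $K$, and on fixed orders of expansions and moments. The norm $\|\cdot\|$ is the Euclidean or operator norm. We repeatedly use

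$$
\|u\|_\infty\le h^{1/2}\|u\|,\qquad u\in\mathcal V. \tag{10}
$$

By compactness of $K$, each Taylor coefficient in (2) and each moment of $\varepsilon_i$ is bounded uniformly. So is each derivative of $w$ and $g$ on a fixed neighborhood of zero.

### A.1. A bound for graph sums

Graphs may have loops and multiple edges. A *bridge* is an edge whose removal disconnects the graph. The *cycle rank* $\ell(G)$ of a connected graph is its number of edges minus its number of vertices plus one.

Give each vertex $z$ a weight $\omega_z\in\mathbb R^n$, and choose two terminals $z_0,z_1$, possibly equal. Define

$$
M_{ii'}=\sum\ \prod_z\omega_z(i_z)\prod_{\text{edges }\{z,z'\}}H_{i_zi_{z'}}, \tag{11}
$$

where the sum is over all labelings $z\mapsto i_z\in\{1,\dots,n\}$ with $i_{z_0}=i$ and $i_{z_1}=i'$. If the terminals coincide, $M$ is diagonal. Let $G^+$ be $G$ with an extra edge joining the terminals.

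**Lemma 1.** *If $G$ is connected and $G^+$ has no bridge, then $\|M\|\le h^{\ell(G)}\prod_z\|\omega_z\|_\infty$.*

*Proof.* Assume $\|\omega_z\|_\infty\le1$, and use induction on the number of edges. The claim is immediate for a single vertex with no edge or with one loop.

Suppose $G$ is the union of two edge-disjoint connected subgraphs $G_1,G_2$, each with at least one edge, that share only one vertex $z$, with both terminals in $G_1$. Then $G_2$ and $G_1^+$ have no bridges. By induction, summing out $G_2$ multiplies the weight at $z$ by a vector bounded by $h^{\ell(G_2)}$. Apply the induction hypothesis to $G_1$ and use $\ell(G)=\ell(G_1)+\ell(G_2)$. We may therefore assume that there is no such decomposition and that $G$ has no loops.

*Distinct terminals.* Now $G^+$ has no cut vertex. We use the $st$-numbering theorem [9]: in a graph without cut vertices that contains the edge $z_0z_1$, the vertices can be ordered from $z_0$ to $z_1$ so that every other vertex has both an earlier and a later neighbor. Orient the edges of $G$ forward in this order.

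Let $\Xi_r$ be the linear map $e_i\mapsto(He_i)^{\otimes r}$. Then $\Xi_r^T\Xi_r=H^{\circ r}$. Since $I-H\succeq0$, the Schur product theorem gives $H^{\circ r}\preceq H^{\circ(r-1)}\circ I\preceq h^{r-1}I$. Hence, for $r\ge1$,

$$
\|\Xi_r\|\le h^{(r-1)/2},\qquad \|\Xi_re_i\|\le h^{r/2}.
$$

To a nonterminal vertex $z$ with $r$ incoming and $r'$ outgoing edges, assign the operator $\Xi_{r'}\operatorname{diag}(\omega_z)\Xi_r^T$. Its norm is at most $h^{(\deg z-2)/2}$. Apply these operators in order, each acting on the tensor factors of its incoming edges and as the identity on the other factors. Call the composition $Q$. Because $H_{ii'}=\langle He_i,He_{i'}\rangle$,

$$
M^T=\operatorname{diag}(\omega_{z_1})\,\Xi_{\deg z_1}^T\,Q\,\Xi_{\deg z_0}\operatorname{diag}(\omega_{z_0}).
$$

Using $1+\sum_z(\deg z-2)/2=\ell(G)$, we obtain

$$
\|M\|\le h^{\ell(G)},\qquad |M_{ii'}|\le h^{\ell(G)+1}. \tag{12}
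$$

*Equal terminals.* Now $G$ has no bridge and no cut vertex. Detach one edge from $z_0$ and attach it to a new terminal of weight one. The resulting graph $G'$ is connected and has cycle rank $\ell(G)-1$. Moreover, $(G')^+$ is a subdivision of $G$ and has no cut vertex. The second bound in (12), applied to $G'$, gives $|M_{ii}|\le h^{\ell(G)}$. ∎

### A.2. The centered expansion

Consider a rooted tree $T$ with weighted vertices, some of which are *marked*. All leaves are marked. Define a random vector recursively by

$$
F_T=\omega_{\rm root}\circ\varepsilon^{\iota}\circ\prod_{z\text{ a child of the root}}H(F_{T_z}-EF_{T_z}).
$$

Here $\iota=1$ if the root is marked and $\iota=0$ otherwise, $T_z$ is the subtree rooted at $z$, and the product is entrywise.

By (5), $F^{(j)}$ is the sum of $F_T$ over the finitely many ordered trees with $j$ marks in which every unmarked vertex has at least two children. A marked vertex with $r$ children has weight $w_r$, and an unmarked one has weight $-g_r$.

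Let $\pi$ be a partition of the marks of $T$. Form the graph $T/\pi$ by merging each block into one vertex, keeping all edges. The weight of a merged vertex is the product of its original weights and $\kappa_q$, where $q$ is the block size. Call $T_z$ *closed* if its marks form a union of blocks. The edge above $z$ is a bridge of $T/\pi$ exactly when $T_z$ is closed.

We claim that

$$
E(F_T)_i=\sum_\pi M^{T/\pi}_{ii}, \tag{13}
$$

where both terminals are the root, and $\pi$ ranges over the partitions without singletons for which $T/\pi$ has no bridge.

To see this, fix all vertex labels and expand each centering $I-E$. This gives a sum over sets $\mathcal S$ of nonroot vertices, with sign $(-1)^{|\mathcal S|}$. Each term is a product of moments, one for each component left after cutting the edges above $\mathcal S$. Expand these moments in cumulants. A partition occurs precisely when $T_z$ is closed for every $z\in\mathcal S$. Summing over $\mathcal S$ therefore cancels every partition with a closed proper subtree. Finally, first cumulants vanish, and by independence a joint cumulant vanishes unless all its labels agree. This proves (13).

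If $T$ has $j$ marks, then

$$
\ell(T/\pi)=j-|\pi|\in[j/2,\ j-1].
$$

Averaging $N$ copies multiplies $\kappa_q$ by $N^{1-q}$, and hence multiplies the term for $T/\pi$ by $N^{-\ell(T/\pi)}$. Thus $f_\ell$ is the sum of all terms of cycle rank $\ell$ arising from (5). We call these terms its *diagrams*. Lemma 1 gives $\|f_\ell\|_\infty\le Ch^\ell$, which proves (7), and also

$$
\Big\|\sum_{j\le2L}EF^{(j)}-\sum_{\ell\le L}f_\ell\Big\|_\infty\le Ch^{L+1}. \tag{14}
$$

**Lemma 2.** *Assume Condition 1, and fix integers $j,q\ge1$.*

*(a) $E|u_i^{(j)}|^{2q}\le Ch^{jq}$ for all $i$.*

*(b) $E(a^Tu^{(j)})^2\le Ch^{j-1}$ for all unit vectors $a\in\mathcal V$.*

*(c) If the $\zeta_i$ are independent and centered, with each moment bounded uniformly, then $\|H\operatorname{diag}(\zeta)H\|=o_P(1)$.*

*Proof.* (a) The entrywise power $(u^{(j)})^{2q}$ is a sum of terms $F_T$, where $T$ has an unmarked root of weight one and $2jq$ marks. Each graph in (13) then has cycle rank at least $jq$. Apply Lemma 1.

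(b) Take two trees $T,T'$ with $j$ marks each. The argument for (13) expresses $\operatorname{cov}(F_T,F_{T'})$ as a sum of matrices (11), with the two roots as terminals. The sum is over partitions of the $2j$ marks with no singleton and no closed subtree, where $T$ and $T'$ themselves count as subtrees. Each resulting graph $G$ is connected, $G^+$ has no bridge, and $\ell(G)=2j-|\pi|-1\ge j-1$. Hence $\|\operatorname{cov}(F^{(j)})\|\le Ch^{j-1}$.

(c) Expand $E\operatorname{tr}\{H\operatorname{diag}(\zeta)H\}^{2q}$ in cumulants. The graphs are quotients of a cycle of length $2q$ with at most $q$ vertices. They have no bridge and have cycle rank at least $q+1$. The expectation is therefore at most $Cnh^{q+1}$, which tends to zero for large $q$. ∎

We also need a parity property. Attach an extra half-edge to the root, and count it in the degree from now on. A diagram vertex of degree $D$ has weight

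$$
-g_{D-1}\qquad\text{or}\qquad \kappa_qw_{r_1}\cdots w_{r_q},\quad q\ge2,\quad\sum_{\alpha}(r_\alpha+1)=D. \tag{15}
$$

All degrees are at least two, and the root has degree at least three. Counting edges gives

$$
\sum_z(\deg z-2)=2\ell-1. \tag{16}
$$

Assign *grade* $r$ to the variables $m_{r+1}$ and $v_r$, for $r\ge1$. By (2) and (3), each of $w_r$, $g_{r+1}$ and $\kappa_{r+2}$ is a polynomial in these variables, homogeneous of grade $r$. Their linear parts are, respectively,

$$
(r+1)m_{r+1}-v_r,\qquad (r+2)m_{r+1}-v_r,\qquad r!\,v_r. \tag{17}
$$

Thus the weight (15) has grade $D-2$. Together with (16), this gives the following property.

**(P)** Every diagram of $f_\ell$ has a vertex such that each monomial of its weight contains a variable of odd grade at most $2\ell-1$.

### A.3. Proof of Theorem 1

**Part 1: Local curvature.** Let $\delta_n\to0$. For $\|u\|_\infty\le\delta_n$,

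$$
|\varepsilon_iw'(u_i)-g'(u_i)+1-w_1\varepsilon_i|\le C\delta_n(1+|\varepsilon_i|).
$$

Apply Lemma 2(c) to $w_1\varepsilon_i$ and to $|\varepsilon_i|-E|\varepsilon_i|$. It follows that the Hessian of the log-likelihood on $\mathcal V$ equals $-I+o_P(1)$ in operator norm, uniformly on this set. In particular, for some $\rho_n=o_P(1)$,

$$
\|S(u)-S(u')+u-u'\|\le\rho_n\|u-u'\| \tag{18}
$$

for all $u,u'\in\mathcal V$ with sup norm at most $\delta_n$. By choosing $\delta_n$ to decrease slowly, we may use (18) on any random set whose sup-norm radius is $o_P(1)$. This also proves the uniqueness and local maximality stated in Section 2.1.

**Part 2: An approximate solution.** Put $U=\sum_{j\le2L}u^{(j)}$. Lemma 2(a) gives $E\|U\|_\infty^{2q}\le Cnh^q$, so $\|U\|_\infty=o_P(1)$. By Taylor's theorem and (5), with probability tending to one,

$$
\varepsilon\circ w(U)-g(U)+U=\sum_{j\le2L}F^{(j)}+R.
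$$

Here $|R_i|$ is bounded by a fixed finite sum of terms

$$
C(1+|\varepsilon_i|)\prod_\alpha|u_i^{(j_\alpha)}|,\qquad \sum_\alpha j_\alpha\ge2L.
$$

By Hölder's inequality and Lemma 2(a), each term has $L^2$ norm $O(h^L)$. Hence $\|R\|=O_P(n^{1/2}h^L)=o_P(1)$. Using (4), (5) and (14), we obtain

$$
S(U)=H\sum_{j\le2L}EF^{(j)}+HR,\qquad \|S(U)-d\|=o_P(1). \tag{19}
$$

**Part 3: Existence.** Suppose $h\|d\|^2\to0$, and put $r=2(1+\|d\|)$. By (10), the ball in $\mathcal V$ with center $U$ and radius $r$ has sup-norm radius $o_P(1)$. On its boundary, (18) and (19) give

$$
\langle S(u),u-U\rangle\le r\{\|d\|+o_P(1)\}-(1-\rho_n)r^2<0
$$

with probability tending to one. The log-likelihood therefore attains its maximum over the ball at an interior point. This proves (i).

**Part 4: Limiting distributions.** Let $\widehat u$ correspond to any consistent root. Applying (18) to $\widehat u$ and $U$, and using (19), yields

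$$
\|\widehat u-U-d\|=o_P(1+\|d\|).
$$

Lemma 2(b) gives $a^TU=a^T\varepsilon+O_P(h^{1/2})$. Since $\|a\|_\infty\le h^{1/2}$, Lyapunov's theorem gives $a^T\varepsilon\xrightarrow{\mathscr D}N(0,1)$. Consistency implies $\|A^{-1/2}\widehat AA^{-1/2}-I\|=o_P(1)$, so $W(c)=\{1+o_P(1)\}a^T\widehat u$. This proves the expansion in (ii).

If $\|d\|=O(1)$, then $\xi=a^T\widehat u=O_P(1)$. The point $u'=\widehat u-\xi a$ lies in the null subspace $\mathcal V\cap a^\perp$ and has sup norm $o_P(1)$. By (18), $\|S(u')-\xi a\|=o_P(1)$. Repeating Part 3 in the null subspace around $u'$ gives a restricted root $\widetilde u$, and (18) gives $\|\widetilde u-u'\|=o_P(1)$. The likelihood ratio statistic is $\{1+o_P(1)\}\|\widehat u-\widetilde u\|^2$, and the score statistic is $\{1+o_P(1)\}\|S(\widetilde u)\|^2$. Both equal $\xi^2+o_P(1)$, which completes (ii).

Sufficiency in (iii) follows from (i) and (ii). Conversely, suppose a consistent root exists and $\|d\|\to\Delta\in(0,\infty]$ along a subsequence. Choose the contrast with $a=d/\|d\|$. Along that subsequence, $W(c)$ converges to $N(\Delta,1)$ or diverges in probability, so the p-values are not valid. ∎

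### A.4. Proof of Theorem 2

Part (i) follows from (8), using the $1\times1$ projection $H=(1)$.

Let $s$ be the least odd integer with $(m_{s+1},v_s)\ne(0,0)$, or $\infty$ if there is none. By homogeneity and (17), all odd cumulants vanish exactly when all odd $v_r$ vanish. The response has a moment generating function near zero, so this is equivalent to symmetry of its distribution. By analyticity, $s=\infty$ exactly when the model is symmetric at $t$.

Property (P) shows that

$$
k(t)\ge(s+1)/2. \tag{20}
$$

In particular, symmetry implies $k(t)=\infty$. For finite $s$ we will prove

$$
k(t)=\frac{s+1}2\ \text{ if }m_{s+1}\ne0,\qquad k(t)\le\frac{3s+1}2\ \text{ if }m_{s+1}=0. \tag{21}
$$

These statements imply (iii) and (iv). The case $s=1$, combined with (i), gives (ii).

**Part 1: Reduction to one coefficient.** Take $H=xx^T$ with $\|x\|=1$, and put $P_D=\sum_ix_i^D$. Each diagram contributes $\prod_z\omega_zP_{\deg z}$ to $x^Tf_\ell$. Thus $x^Tf_\ell$ is a polynomial in $P_3,\dots,P_{2\ell+1}$, and $d_\ell=(x^Tf_\ell)x$.

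On $\mathbb R^{2\ell}$, the map $x\mapsto(P_2,\dots,P_{2\ell+1})$ has a nonsingular Vandermonde Jacobian at any unit vector with distinct nonzero entries. Hence $(P_3,\dots,P_{2\ell+1})$ covers an open set as $x$ ranges over unit vectors. To prove $k(t)\le\ell$, it is therefore enough to find one nonzero coefficient of the polynomial.

For $\nu\in\{1,3\}$, let $\Gamma_\nu$ be the coefficient of $P_{s+2}^\nu$. By (16), it belongs to $\ell=(\nu s+1)/2$. Its diagrams have $\nu$ vertices of degree $s+2$, which we call *large*. Every other vertex has degree two and is a pair of leaves, with weight one.

By (15) and the minimality of $s$, a large vertex with nonzero weight has one of three forms:

1. a marked vertex with $s$ children, merged with one leaf, of weight $w_s$;
2. an unmarked vertex with $s+1$ children, of weight $-g_{s+1}$;
3. a block of $s+2$ leaves, of weight $\kappa_{s+2}$.

Again by minimality, $w_s$, $g_{s+1}$ and $\kappa_{s+2}$ equal their linear parts in (17).

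**Part 2: Counting.** Let $\widetilde\Gamma_\nu$ be the same sum with bridges allowed. A closed proper subtree contains an odd number of large vertices, because its degree sum is odd. Its parent belongs to a further large vertex. There is thus no closed proper subtree when $\nu=1$, and $\widetilde\Gamma_1=\Gamma_1$.

When $\nu=3$, each closed proper subtree has exactly one large vertex, and these subtrees are disjoint. Summing over their contents, with the rest of the tree and partition fixed, gives a factor $\Gamma_1$ for each of them. Therefore $\widetilde\Gamma_3=\Gamma_3$ whenever $\Gamma_1=0$.

Let a formal variable $Z$ count leaves, and write $\partial=\partial/\partial Z$. Lagrange's reversion formula states that the solution of $B=Z+\Phi(B)$ is

$$
B=Z+\sum_{r\ge1}\frac{\partial^{r-1}\Phi(Z)^r}{r!}.
$$

Hence the ordered trees with $\alpha_1$ internal vertices of the first form and $\alpha_2$ of the second are counted by

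$$
\frac{\partial^{\alpha_1+\alpha_2-1}Z^{s\alpha_1+(s+1)\alpha_2}}{\alpha_1!\,\alpha_2!}.
$$

Matching each marked internal vertex with its own leaf applies $\partial^{\alpha_1}$. Choosing $\alpha_3$ unordered blocks of $s+2$ leaves applies $\{\partial^{s+2}/(s+2)!\}^{\alpha_3}/\alpha_3!$. Pairing the remaining leaves amounts to taking the expectation with $Z\sim N(0,1)$. Consequently,

$$
\widetilde\Gamma_\nu=\sum_{\alpha_1+\alpha_2+\alpha_3=\nu}
\frac{w_s^{\alpha_1}(-g_{s+1})^{\alpha_2}}{\alpha_1!\,\alpha_2!\,\alpha_3!}
\Big\{\frac{\kappa_{s+2}}{(s+2)!}\Big\}^{\alpha_3}
E\,\partial^{\,2\alpha_1+\alpha_2+(s+2)\alpha_3-1}Z^{s\alpha_1+(s+1)\alpha_2}. \tag{22}
$$

The term with $\alpha_1=\alpha_2=0$ is zero, as it should be. To evaluate the others, use $E\partial^rZ^q=q!/(q-r)!!$ when $q-r$ is even and nonnegative, and $E\partial^rZ^q=0$ when $r>q$.

**Part 3: Evaluation.** For $\nu=1$, formula (22) gives

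$$
\Gamma_1=(w_s-g_{s+1})\,s!!=-s!!\,m_{s+1}.
$$

Together with (20), this proves the first assertion in (21).

Now suppose $m_{s+1}=0$. Then $v_s\ne0$, $\Gamma_1=0$, $w_s=g_{s+1}=-v_s$, and $\kappa_{s+2}=s!\,v_s$. Take $\nu=3$ in (22). The terms with $\alpha_3=0$ sum to

$$
-\frac{v_s^3(3s)!!}{6}\big\{(3s-1)(3s-3)-3(3s+1)(3s-1)+3(3s+2)(3s+1)-(3s+3)(3s+2)\big\}.
$$

The expression in braces equals $6$. The terms with $\alpha_3=1$ sum to

$$
\frac{v_s^3}{2(s+1)(s+2)}\,\frac{(2s)!}{(s-1)!!}\big\{(s-1)(s-3)-2(2s+1)(s-1)+(2s+2)(2s+1)\big\}.
$$

Here the expression in braces equals $s^2+4s+7$. The terms with $\alpha_3\ge2$ vanish, since the order of differentiation exceeds the degree. Therefore

$$
\Gamma_3=-v_s^3\left\{(3s)!!-\frac{s^2+4s+7}{2(s+1)(s+2)}\,\frac{(2s)!}{(s-1)!!}\right\}.
$$

The first fraction is at most one, because $s^2+2s-3\ge0$. Moreover,

$$
\frac{(2s)!}{(s-1)!!}=(2s-1)!!\,(s+1)(s+3)\cdots(2s)<(2s-1)!!\,(2s+1)(2s+3)\cdots(3s)=(3s)!!,
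$$

since each of the two products has $(s+1)/2$ factors. Hence $\Gamma_3\ne0$, which proves the second assertion in (21). ∎

### A.5. Proofs of Theorem 3 and Corollary 1

Suppose first that $K$ has nonempty interior. If $\mu$ is not affine, analyticity gives a point of $K$ with $\mu''\ne0$, so $k=1$. If $\mu$ is affine, (8) shows that $d_1=0$ for every design and every $\eta_0$. If in addition $V$ is nonconstant, then $V'\ne0$ somewhere on $\mu(K)$, so $k=2$ by Theorem 2(ii). If instead $V$ is constant, the responses are Gaussian by (3). In that case $w=1$ and $g(u)=u$, so all $d_\ell$ vanish. This proves Corollary 1.

In each of these cases, $d_\ell=0$ for all $\ell<k$. When $K$ is a point, the same holds by the definition of $k$. Theorem 3(i) now follows from (7) and Theorem 1(iii).

For (ii), fix $t\in K$ with $k(t)=k$. All true linear predictors will equal $t$.

**Part 1: A fixed block.** Choose a projection $H_0$, of size $n_0$ and rank $q$, with $d_k(H_0)\ne0$. We first show that we may assume $H_0\mathbf 1=\mathbf 1$.

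Let $Q_0$ be an orthonormal basis matrix for the range of $H_0$. Append $N$ zero rows, and then append the unit column proportional to $((I-H_0)\mathbf 1,\mathbf 1_N)$. The resulting matrix $Q$ has orthonormal columns, and its range contains $\mathbf 1$. Denote its rows by $\xi_i$.

By the diagram formula, $Q^Tf_k(QQ^T)$ is a fixed linear combination of contractions of the tensors $\sum_i\xi_i^{\otimes D}$, for $3\le D\le2k+1$. Vertices of degree two contribute identity matrices. As $N\to\infty$, the entries of the new column are $O(N^{-1/2})$, so these tensors converge to those of $Q_0$ padded with zeros. Hence

$$
Q^Tf_k(QQ^T)\to\big(Q_0^Tf_k(H_0),\,0\big)\ne0.
$$

Replace $H_0$ by $QQ^T$ for one sufficiently large $N$, and keep the notation $n_0,q$ for its size and rank.

**Part 2: The projection.** Put

$$
n_1=\lfloor(p-1)/q\rfloor,\qquad N=\lfloor n/(2n_0n_1)\rfloor\asymp n/p,\qquad J_N=N^{-1}\mathbf 1_N\mathbf 1_N^T.
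$$

Let $H$ be block diagonal, beginning with $n_1$ copies of $H_0\otimes J_N$. For large $n$, these occupy between $n/4$ and $n/2$ rows. Fill the remaining rows with $p-n_1q\in\{1,\dots,q\}$ blocks of the form $J_{N'}$, of nearly equal sizes. Then $H$ has rank $p$, $H\mathbf 1=\mathbf 1$, and $h=O(p/n)$.

Diagrams are connected, so the drift is computed separately on each block. Under replication, each edge contributes a factor $N^{-1}$ and each nonroot vertex a factor $N$. Thus

$$
d_\ell(H_0\otimes J_N)=N^{-\ell}d_\ell(H_0)\otimes\mathbf 1_N. \tag{23}
$$

The part $d'$ of $d$ on the first $n_1$ blocks therefore has norm of exact order $n^{1/2}N^{-k}$. The rest of $d$ has norm $O(n^{-1/2})$.

Since $d'$ is supported on at most half of the coordinates, its distance from the span of $\mathbf 1$ is at least $\|d'\|/\sqrt2$. Let $a$ be the normalized projection of $d$ onto $\mathbf 1^\perp$. Then $a$ lies in the range of $H$, and

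$$
a^T\mathbf 1=0,\qquad \Delta_n:=a^Td\asymp\|d\|\asymp n^{1/2}(p/n)^k. \tag{24}
$$

**Part 3: The design and the root.** Take $X=n^{1/2}Q$, where $Q$ is now an orthonormal basis matrix for the range of $H$, with first two columns $\operatorname{sign}\{\lambda(t)\}a$ and $n^{-1/2}\mathbf 1$. Put $\beta_0=te_2$. Then $\eta_0=t\mathbf 1$, Condition 1 holds, and the contrast $e_1$ corresponds to $a$.

The likelihood factors over the blocks $B$ of $H$. Each block has rank at most $q$, so each moment of $\|(H\varepsilon)_B\|$ is bounded uniformly. A union bound shows that

$$
r=1+2\max_B\|(H\varepsilon)_B\|\qquad\text{satisfies}\qquad h^{1/2}r=o_P(1).
$$

If $u\in\mathcal V$ is supported on $B$ and $\|u\|=r$, then (18) with $u'=0$ gives

$$
\langle S(u),u\rangle\le r\|(H\varepsilon)_B\|-(1-\rho_n)r^2<0.
$$

This holds for all blocks simultaneously, with probability tending to one. Each block thus has a root of norm less than $r$, and by (10) these form a consistent root. Theorem 1(ii) and (24) now give (9). ∎

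### A.6. Proof of Theorem 4

Both models are symmetric at zero. Every variable of odd grade therefore vanishes at $t=0$ and is $O(|t|)$ on $K$. By (P), each diagram has a vertex $z$ with $|\omega_z(i)|\le C|\eta_{0,i}|$.

The contribution of that diagram to $f_\ell$ is $M\omega_z$, where $M$ is the matrix (11) whose terminals are the root and $z$, with the weight at $z$ replaced by one. The diagram has no bridge, so Lemma 1 gives

$$
\|d_\ell\|\le Ch^\ell\|\eta_0\|=Cn^{1/2}h^\ell\gamma. \tag{25}
$$

Part (i) follows from Theorem 1(iii).

For (ii), use the projection in Part 2 of Section A.5, with $H_0=(1)$ and $t=\gamma$. In both models, $|\mu''(t)|\asymp|t|$ on $K$. By (8), (23) and (25), each entry of the drift on a block of size $N$ equals

$$
-m_2(\gamma)N^{-1}+O(\gamma N^{-2}),\qquad |m_2(\gamma)|\asymp\gamma.
$$

As in (24), there is a unit vector $a\perp\mathbf 1$ in the range of $H$ with $a^Td\asymp\|d\|\asymp p\gamma/n^{1/2}$.

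The vectors $\Sigma^{1/2}\beta_0$ and $\Sigma^{-1/2}e_1$ are orthogonal, because $\beta_{0,1}=0$. Hence there is an isometry $Q$ from $\mathbb R^p$ onto the range of $H$ that sends the first to $\gamma n^{-1/2}\mathbf 1$ and the second to a positive multiple of $a$. Set $X=n^{1/2}Q\Sigma^{1/2}$. Then $X^TX=n\Sigma$, $X\beta_0=\gamma\mathbf 1$, and the contrast $e_1$ corresponds to $a$.

A consistent root exists by Part 3 of Section A.5, and it is the MLE because both log-likelihoods are concave. Theorem 1(ii) completes the proof. ∎

### A.7. Proof of Corollary 2

For both designs, $H$ is a uniformly distributed projection of rank $p$. Each $H_{ii}$, and also $\|H\mathbf 1\|^2/n$, has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution. Its mean is $p/n$ and its variance is at most $2p/n^2$. Writing this distribution as a ratio of chi-square variables and taking a union bound gives $h=O_P\{(p+\log n)/n\}$.

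For (i), we have $h\le n^{-\tau/2}$ with probability tending to one, where we may assume $\tau\le1$. Theorems 2(iv) and 3(i) apply along every deterministic sequence of such designs. The normal approximation is therefore uniform over them, and we may average over $X$.

For (ii), $m_2=1/2$, so (8) gives

$$
d_1=-\frac p{2n}H\mathbf 1-\frac12H\big(H_{ii}-p/n\big)_{i\le n}.
$$

The second term has expected squared norm $O(p/n)$, and $\|H\mathbf 1\|=p^{1/2}+O_P(1)$. By (7), the remaining terms of $d$ have norm $O(n^{1/2}h^2)=o_P(1)$. This proves the stated expansion. ∎
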